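\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expc}{\mathbb{E}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\dH}{\mathsf{d_H}}
\newcommand{\Pit}{\Pi^{\natural}}
\newcommand{\pit}{\pi^{\natural}}
\newcommand{\St}{S^{\natural}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\on}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{\bf A Short Proof of Permutation Recovery for\\
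Linear Regression with Shuffled Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This paper revisits the shuffled regression model $Y=\Pit XB+W$, where the
$n\times n$ permutation matrix $\Pit$ and the signal $B\in\RR^{p\times m}$ are
both unknown. Zhang and Li (2023) proved that one linear assignment with score
matrix $YY^\top XX^\top$ recovers $\Pit$ in three regimes of the stable rank of
$B$. Their proof takes fifteen lemmas. We give a proof with three short lemmas
that treats the regimes together. The main observation is that, once two rows of
the data are fixed, each score is a quadratic form plus at most four further
terms. The Hanson--Wright inequality then compares it directly with the score of
an oracle who knows $B$. The argument also gives a stronger theorem:
$(i)$ in the easy and medium regimes, a constant $\snr$ and $n\gtrsim p$ samples
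suffice; and $(ii)$ in the hard regime, $\snr\gtrsim n^{7/\srank(B)}$ suffices,
with no polylogarithmic factor.
\end{abstract}

\section{Introduction}

Regression data may arrive without the pairing between covariates and responses.
This happens when files are merged without a common identifier, when records are
anonymized, and when sensors transmit without naming themselves
\citep{unnikrishnan2015,pananjady2018,slawski2020}. The usual model is
\begin{equation}\label{eq:model}
Y=\Pit XB+W,
\end{equation}
with an unknown permutation matrix $\Pit$, a known design $X\in\RR^{n\times p}$,
an unknown signal $B\in\RR^{p\times m}$, and noise $W\in\RR^{n\times m}$.
\citet{zhang2023optimal} showed that a one-step estimator recovers $\Pit$ at a
nearly optimal noise level. Our purpose is to give a simple proof of their theorem.

\subsection{Related work}

We begin with the single observation model, $m=1$. \citet{unnikrishnan2015}
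determine the number of noiseless samples needed to identify the signal.
\citet{pananjady2018} show that exact recovery of $\Pit$ needs a signal-to-noise
ratio polynomial in $n$. Recently, \citet{gong2026} studied the weaker task of
detecting a dependence between $X$ and $Y$.

In the multiple observations model, $m>1$, \citet{slawski2020} and
\citet{zhang2022} show that a large stable rank of $B$ lowers the required
signal-to-noise ratio. The one-step estimator is due to \citet{zhang2020}, and
its guarantee in three regimes is due to \citet{zhang2023optimal}. The analysis
rests on a modified leave-one-out construction, which is used again for a greedy
variant \citep{zhang2023greed} and in an approximate calculation of phase
transition points \citep{zhang2023phase}. We know of no earlier proof of the
three-regime guarantee by another method. A technical comparison is given in
Section~\ref{sec:related}.

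\subsection{Contributions}

Write $\snr=\fn{B}^2/(m\sigma^2)$, where $\sigma^2$ is the noise variance, and
let $r$ be the stable rank of $B$.
\begin{itemize}
\item We prove the main result of \citet{zhang2023optimal}, their Theorems~4
and~5, in full. None of their lemmas is assumed. Apart from elementary
inequalities, we quote only the Hanson--Wright inequality and the fact that a
log-concave density on the line with unit variance is at most one.
\item The same proof removes the logarithmic losses in the sample number and in
the $\snr$. In particular, the medium regime needs no more $\snr$ than the easy
regime. Table~\ref{tab:compare} lists the differences.
\end{itemize}

\begin{table}[ht]
\centering
\caption{The two proofs and their conclusions. Here $C'$ is a large constant.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}lcc@{}}
\toprule
& \citet{zhang2023optimal} & This paper\\
\midrule
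Lemmas proved for the theorem & $15$ & $3$\\
Small-ball theorems quoted & $2$ & $0$\\
Stable rank allowing constant $\snr$ & $r\gg\log^4n$ & $r\ge C'\log n$\\
Sample number (easy, medium) & $n\gg p\log^3n\,\log^2(n^2p^3)$ & $n\ge C'p$\\
Required $\snr$ (hard) & $(\log n)^{O(1)}n^{O(1/r)}$ & $C'n^{7/r}$\\
Failure probability & $c_1n^{-c_2}+c_3p^{-c_4}$ & $6/n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}

The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\fn{\cdot}$ and
$\on{\cdot}$. We put $\srank(M)=\fn{M}^2/\on{M}^2$ and
$\ip{M}{M'}=\tr(M^\top M')$. The rows of $X$, $Y$ and $W$, viewed as column
vectors, are $x_i$, $y_i$ and $w_i$. A permutation $\pi$ is identified with the
matrix $\Pi$ having $\Pi_{i,\pi(i)}=1$, and $\dH(\Pi,\Pi')$ counts the indices at
which $\pi$ and $\pi'$ differ. The symbols $\lesssim$ and $\gtrsim$ hide constant
factors. In $a\gg b$, the ratio $a/b$ may tend to infinity or merely exceed a
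sufficiently large constant; our results cover both readings.

\subsection{Road map}

Section~\ref{sec:setting} fixes the assumptions and recalls the estimator.
Section~\ref{sec:multi} states the results and explains the argument, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} contains the
complete proofs, and Appendix~\ref{app:facts} states the standard facts they use.

\section{Problem Setting}\label{sec:setting}

We work under the assumptions of \citet{zhang2023optimal}. In \eqref{eq:model},
$n\ge2$, and $\Pit$ and $B\ne0$ are deterministic. The entries of $X$ are i.i.d.\
with mean zero and variance one, and they are sub-gaussian:
$\Expc\exp(X_{ij}^2/K^2)\le2$ for a constant $K$. The entries of $W$ are i.i.d.\
$\mathcal N(0,\sigma^2)$ and independent of $X$. Row by row, the model reads
$y_i=B^\top x_{\pit(i)}+w_i$. We set
\[
h=\dH(I,\Pit),\qquad r=\srank(B)\le\min(m,p).
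\]

\subsection{The estimator and its oracle version}

The one-step estimator of the permutation is
\begin{equation}\label{eq:estimator}
\widehat\Pi=\argmax_{\Pi}\,\ip{\Pi}{S},\qquad S=YY^\top XX^\top,
\end{equation}
where $\Pi$ ranges over all permutation matrices. An oracle who knows $B$ would
use the scores
\[
\St=YB^\top X^\top
\]
instead. The matrix $S$ is obtained from $\St$ on replacing $B$ by $X^\top Y$,
whose mean is $(n-h)B$.

\subsection{Mini-max lower bound}

The following bound serves only as a benchmark. For a Gaussian design and an
unrestricted permutation, Theorem~1 of \citet{zhang2022} shows that reliable
recovery requires $\log\det(I+B^\top B/\sigma^2)\gtrsim\log n$. If the nonzero
singular values of $B$ are equal, this becomes
\begin{equation}\label{eq:lower}
r\log\Big(1+\frac{m\cdot\snr}{r}\Big)\gtrsim\log n.
\end{equation}

\section{Multiple Observations Model}\label{sec:multi}

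We first record the result to be proved.

\begin{theorem}[Theorems 4 and 5 in \citet{zhang2023optimal}]\label{thm:source}
Let $h\le c_0n$ and put $N=p\log^3n\,\log^2(n^2p^3)$. Then
$\Prob(\widehat\Pi=\Pit)\ge1-c_1n^{-c_2}-c_3p^{-c_4}$ in each of the following
cases.
\begin{itemize}
\item \textbf{Easy regime:} $n\gg N$, $r\gg\log^4n$, and $\snr\ge c$.
\item \textbf{Medium regime:} $n\gg N$, $\log n\ll r\ll\log^4n$, and
$\log\snr\gtrsim\log\log n$.
\item \textbf{Hard regime:} the entries of $X$ are log-concave,
$n\gg N^{1+\varepsilon}$ for a fixed $\varepsilon>0$,
$c(\varepsilon)\lesssim r\ll\log n$, and
$\log\snr\gtrsim(\log n)/r+\log\log n$.
\end{itemize}
\end{theorem}

Our proof allows every $c_0<1$ and every $c>0$. The constant hidden in the last
$\snr$ condition can be taken to be $7$. All three regimes come from one
non-asymptotic statement.

\begin{theorem}\label{thm:main}
There is a constant $C\ge1$, depending only on $K$, with the following property.
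Suppose that either $(a)$ $r\ge C\log n$, or $(b)$ the entries of $X$ are
log-concave. If
\begin{align}
m\cdot\snr&\ge C\,n^{6/r}\log n,\label{eq:snr}\\
n-h&\ge C\,(1+\snr^{-1})\,n^{8/r}\sqrt{np},\label{eq:sample}
\end{align}
then, with probability at least $1-6/n$, the unique maximizer in
\eqref{eq:estimator} is $\Pit$.
\end{theorem}

\begin{corollary}\label{cor:regimes}
Fix $c>0$, $c_0<1$ and $\varepsilon>0$, and let $h\le c_0n$. There is a constant
$C'=C'(K,c,c_0)$ such that the conclusion of Theorem~\ref{thm:main} holds in each
of the following cases.
\begin{itemize}
\item[$(i)$] $r\ge C'\log n$, $n\ge C'p$, and $\snr\ge c$.
\item[$(ii)$] The entries of $X$ are log-concave,
$r\ge16(1+\varepsilon)/\varepsilon$, $n\ge(C'p)^{1+\varepsilon}$, and
$\snr\ge C'n^{7/r}$.
\end{itemize}
\end{corollary}

\subsection{Results discussion}

\paragraph{Comparison with Theorem~\ref{thm:source}.}
Case $(i)$ contains the easy and medium regimes, and case $(ii)$ contains the hard
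regime. Theorem~\ref{thm:main} also permits almost all rows to be shuffled. When
$r\gg\log n$ and $\snr\ge c$, it needs only a constant multiple of $\sqrt{np}$
rows to stay in place.

\paragraph{Statistical optimality.}
Put $t=(\log n)/r$. Since $1+Cte^{6t}\le e^{(C+6)t}$, condition \eqref{eq:snr}
holds once the left side of \eqref{eq:lower} is at least $(C+6)\log n$. It
therefore matches the benchmark \eqref{eq:lower} up to a constant factor at every
stable rank. Condition \eqref{eq:sample} is the additional requirement caused by
not knowing $B$.

\subsection{Proof outline}

Normalize $\fn{B}=1$. The proof has two stages.

\paragraph{Stage I. The oracle succeeds with a margin.}
The points $B^\top x_1,\dots,B^\top x_n$ are at mutual distance at least
$n^{-3/r}/8$. Under \eqref{eq:snr}, a wrong permutation therefore loses at least a
constant times $n^{-6/r}$ of oracle score for each misplaced row. This is the only
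stage that uses assumption $(a)$ or $(b)$.

\paragraph{Stage II. Every score is close to its oracle value.}
Consider a single entry
\[
S_{ij}=\sum_{k=1}^n\ip{y_i}{y_k}\ip{x_k}{x_j}.
\]
Fix the random variables that generate $y_i$ and $x_j$. They enter the pair
$(x_k,y_k)$ for at most four values of $k$. The other terms add up to a quadratic
form in independent variables, whose matrix is the Kronecker product of a
submatrix of $\Pit$ with a rank-one matrix. Its trace and norms can be read off
whatever the cycles of $\Pit$ are. The Hanson--Wright inequality then gives
\[
|S_{ij}-(n-h)\St_{ij}|\lesssim(1+\snr^{-1})\,n^{2/r}\sqrt{np}.
\]
A misplaced row involves only two entries of $S$. Under \eqref{eq:sample}, their
errors are smaller than the margin of $(n-h)\St$.

\subsection{Discussion of related work}\label{sec:related}

The simplification lies mainly in Stage~II. \citet{zhang2023optimal} first control
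the matrix $X^\top\Pit XB/(n-h)-B$, by splitting the permutation into three sets
and applying the matrix Bernstein inequality. They then decouple this matrix from
the rows of $X$ through resampled copies, bound three noise terms separately, and
relax the error event in two ways according to the regime. We keep their insight
that a score depends strongly on only a few rows. Applied to the scalar $S_{ij}$,
with design and noise treated as one vector, it makes all of those steps
unnecessary.

Stage~I is a standard argument. Recovery is deduced from pairwise separation by
\citet{collier2016} for feature matching, and by \citet{slawski2020} for shuffled
regression.

In the log-concave case, separation needs a small-ball bound. Bounds of this kind
are due to \citet{paouris2012} and \citet{rudelson2015}, in greater generality and
with a constant fraction of $r$ in the exponent. Zhang and Li quote the former.
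Lemma~\ref{lem:smallball} proves the case we need directly, by combining known
devices: characteristic functions, as in \citet{rudelson2015}; reduction of a
bounded density to intervals, as in \citet{livshyts2016}; exponential weights that
produce a random determinant, as in \citet{nayar2020}; and the usual proof of
Jensen's trace inequality.

\section{Concluding Remarks}\label{sec:conclusion}

The one-step estimator succeeds because its scores, after rescaling, differ
entrywise from the oracle's by less than the oracle's margin. This comparison
proves the theorem of Zhang and Li in all three regimes and removes its
logarithmic losses. We have not optimized the exponents $6$ and $8$. Condition
\eqref{eq:sample} forces $r>16$, so Theorem~\ref{thm:main}, like
Theorem~\ref{thm:source}, does not cover the smallest stable ranks.

\appendix

\section{Appendix for Section~\ref{sec:multi}}\label{app:proof}

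\subsection{Notations}

Rescaling $(B,\sigma)$ changes neither $\widehat\Pi$ nor $\snr$, so we assume
$\fn{B}=1$. Then $\on{B}^2=1/r$ and $\sigma^{-2}=m\cdot\snr$. From here on,
$\lesssim$ hides constants that depend only on $K$. Put
\[
z_j=B^\top x_j,\qquad
\rho=n^{1/r}\ge1+\frac{\log n}{r},\qquad
\kappa=1+m\sigma^2=1+\snr^{-1},
\]
so that $\St_{ij}=\ip{y_i}{z_j}$.

To treat design and noise together, write $w_i=\sigma g_{\pit(i)}$, where
$g_1,\dots,g_n$ are i.i.d.\ $\mathcal N(0,I_m)$. Let
$\xi_k=(x_k,g_k)\in\RR^{p+m}$ and $A=[\,B^\top\ \ \sigma I_m\,]$. The coordinates
of $\xi_1,\dots,\xi_n$ are independent, centered and sub-gaussian, with unit
variance. Since $r\le m$,
\begin{equation}\label{eq:A}
y_i=A\xi_{\pit(i)},\qquad
\fn{A}^2=\kappa,\qquad
\on{A}^2=\frac1r+\sigma^2\le\frac{\kappa}{r}.
\end{equation}
The two stages correspond to the events
\begin{align*}
\mathcal F_1&=\Big\{\ip{\Pit-\Pi}{\St}\ge\frac{\dH(\Pi,\Pit)}{256\rho^6}
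\ \text{ for every permutation matrix }\Pi\Big\},\\
\mathcal F_2&=\Big\{|S_{ij}-(n-h)\St_{ij}|\le C_1\kappa\rho^2\sqrt{np}
\ \text{ for all }i,j\Big\},
\end{align*}
where $C_1=C_1(K)$ is fixed in Lemma~\ref{lem:scores}.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Condition \eqref{eq:sample} implies $p\le n$. By Lemmas~\ref{lem:oracle}
and~\ref{lem:scores} below, $\Prob(\mathcal F_1\cap\mathcal F_2)\ge1-6/n$. Work on
this event, and let $D=\dH(\Pi,\Pit)>0$. The matrix $\Pit-\Pi$ has $2D$ nonzero
entries, each equal to $\pm1$. Hence, by \eqref{eq:sample},
\[
\ip{\Pit-\Pi}{S}
\ge D\Big(\frac{n-h}{256\rho^6}-2C_1\kappa\rho^2\sqrt{np}\Big)
\ge D\Big(\frac{C}{256}-2C_1\Big)\kappa\rho^2\sqrt{np}.
\]
This is positive once $C>512C_1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:regimes} and Theorem~\ref{thm:source}}

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:main} for large $C'$. In case $(i)$,
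assumption $(a)$ holds and $\rho^8\le e$. Conditions \eqref{eq:snr} and
\eqref{eq:sample} follow from
\[
m\cdot\snr\ge cr\ge cC'\log n,\qquad
\kappa\le1+1/c,\qquad
n-h\ge(1-c_0)\sqrt{C'}\sqrt{np}.
\]
In case $(ii)$, assumption $(b)$ holds, and
$C'p\le n^{1/(1+\varepsilon)}\le n\rho^{-16}$. Now the two conditions follow from
\[
m\cdot\snr\ge C'r\rho^7\ge C'\rho^6\log n,\qquad
\kappa\le2,\qquad
n-h\ge(1-c_0)\sqrt{C'}\rho^8\sqrt{np}.
\]
This proves the corollary.

For Theorem~\ref{thm:source} we may assume that $n$ is large, by enlarging $c_1$.
The easy regime falls under $(i)$. So does the medium regime, where $\snr\ge1$.
The hard regime falls under $(ii)$, because $N\ge C'p$ and because
$\log\snr\ge7\big((\log n)/r+\log\log n\big)$ gives
$\snr\ge n^{7/r}\log^7n\ge C'n^{7/r}$.
\end{proof}

\subsection{Supporting lemmas}

\begin{lemma}\label{lem:oracle}
Assume $(a)$ or $(b)$, and \eqref{eq:snr}, with $C=C(K)$ large enough. Then
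$\Prob(\mathcal F_1)\ge1-2/n$.
\end{lemma}

\begin{proof}
Put $\delta=\rho^{-3}/8$. For $j\ne k$ we have
\[
\Prob(\|z_j-z_k\|\le\delta)\le2n^{-3}.
\]
Under $(b)$, this follows from Lemma~\ref{lem:smallball}, as $(8\delta)^r=n^{-3}$.
Under $(a)$, apply \eqref{eq:norm} to $\zeta=(x_j,x_k)$ and
$G=[\,B^\top\ \ {-B^\top}\,]$. Here $\fn{G}^2=2$ and $\srank(G)=r\ge C\log n$, so
$\|z_j-z_k\|^2\ge1$ with probability at least $1-2n^{-3}$. In both cases, all
$\binom n2$ distances exceed $\delta$ with probability at least $1-1/n$.

Condition on such an $X$. For $j\ne\pit(i)$ and $d=z_{\pit(i)}-z_j$, the Gaussian
tail bound gives
\[
\Prob\big(\ip{w_i}{d}<-\|d\|^2/4\ \big|\ X\big)
\le\exp\Big(-\frac{\delta^2}{32\sigma^2}\Big)\le n^{-3},
\]
by \eqref{eq:snr} with $C\ge6144$. With probability at least $1-1/n$, none of
these events occurs. In that case take any permutation $\pi$ and put
$d_i=z_{\pit(i)}-z_{\pi(i)}$. Since
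$\sum_i\|z_{\pi(i)}\|^2=\sum_i\|z_{\pit(i)}\|^2$,
\[
\ip{\Pit-\Pi}{\St}
=\sum_i\ip{z_{\pit(i)}+w_i}{d_i}
=\sum_i\Big(\frac{\|d_i\|^2}{2}+\ip{w_i}{d_i}\Big)
\ge\frac{\delta^2}{4}\,\dH(\Pi,\Pit).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:scores}
If $p\le n$ and $C_1=C_1(K)$ is large enough, then $\Prob(\mathcal F_2)\ge1-4/n$.
\end{lemma}

\begin{proof}
Both $I_p$ and $A$ have stable rank at least $r$. By \eqref{eq:norm}, with
probability at least $1-4n^{-2}\ge1-2/n$,
\begin{equation}\label{eq:rows}
\|x_k\|^2\lesssim\rho p\quad\text{and}\quad\|y_k\|^2\lesssim\rho\kappa
\qquad\text{for all }k.
\end{equation}
Fix $i$ and $j$. Since $\pit$ has $n-h$ fixed points,
\[
S_{ij}-(n-h)\St_{ij}=\sum_{k=1}^nT_k,\qquad
T_k=\ip{x_j}{x_k}\ip{y_i}{y_k}-\mathbf 1\{\pit(k)=k\}\ip{y_i}{z_j}.
\]
Let $R=\{1,\dots,n\}\setminus\{\pit(i),j\}$, and let $J$ be the set of $k$ such
that $k\notin R$ or $\pit(k)\notin R$. Then $|J|\le4$. On the event
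\eqref{eq:rows}, the Cauchy--Schwarz inequality and $\|z_j\|\le\|x_j\|$ give
\[
\sum_{k\in J}|T_k|\lesssim\kappa\rho^2p\le\kappa\rho^2\sqrt{np}.
\]

For the other terms, condition on $\xi_{\pit(i)}$ and $\xi_j$ only. This fixes the
vectors $u=A^\top y_i$ and $v=(x_j,0)$ in $\RR^{p+m}$, and it leaves the law of
$\zeta=(\xi_k)_{k\in R}$ unchanged. Let $Q$ be the principal submatrix of $\Pit$
indexed by $R$. Since $\ip{u}{v}=\ip{y_i}{z_j}$,
\[
\sum_{k\notin J}T_k
=\sum_{k,l\in R}Q_{kl}\ip{v}{\xi_k}\ip{u}{\xi_l}-\tr(Q)\ip{u}{v}
=\zeta^\top M\zeta-\tr M,\qquad M=Q\otimes vu^\top .
\]
We have $\fn{M}\le\sqrt n\,\|u\|\|v\|$ and $\on{M}\le\|u\|\|v\|$. By
\eqref{eq:hw} and \eqref{eq:A}, with probability at least $1-2n^{-3}$,
\[
\Big|\sum_{k\notin J}T_k\Big|
\lesssim\sqrt{n\log n}\,\|u\|\|v\|
\le\sqrt{\frac{n\kappa\log n}{r}}\;\|y_i\|\|x_j\|.
\]
On the event \eqref{eq:rows}, the right side is $\lesssim\kappa\rho^2\sqrt{np}$,
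because $(\log n)/r\le\rho$. A union bound over the $n^2$ pairs $(i,j)$ finishes
the proof.
\end{proof}

The easy and medium regimes are now proved. The last lemma is needed only under
assumption $(b)$.

\begin{lemma}\label{lem:smallball}
If the entries of $X$ are log-concave, then
$\Prob(\|z_1-z_2\|\le\delta)\le(8\delta)^r$ for all $\delta>0$.
\end{lemma}

\begin{proof}
\textbf{Step I.} Let $f$ be the density of an entry of $X$, and let $\varphi$ be
its characteristic function. By Fact~\ref{fact:density},
$f=\int_0^1\mathbf 1\{f>t\}\,dt$. Each set $\{f>t\}$ is an interval, possibly
empty, and the lengths $L(t)$ satisfy $\int_0^1L(t)\,dt=1$. For $s\ne0$,
Fact~\ref{fact:sine} gives
\begin{equation}\label{eq:cf}
|\varphi(s)|
\le\int_0^1\Big|\frac{2\sin(sL(t)/2)}{s}\Big|\,dt
\le\int_0^1\frac{L(t)\,dt}{\sqrt{1+s^2L(t)^2/12}}
\le\frac1{\sqrt{1+s^2/12}}.
\end{equation}
The last step is Jensen's inequality, the integrand being concave in $L(t)$.

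\smallskip\noindent
\textbf{Step II.} Let $a_1,\dots,a_p\in\RR^m$ be the rows of $\sqrt r\,B$. Then
\[
\sum_la_la_l^\top\preceq I_m,\qquad\|a_l\|\le1,\qquad\sum_l\|a_l\|^2=r.
\]
Put $Z=\sqrt r\,(z_1-z_2)=\sum_l(X_{1l}-X_{2l})a_l$ and $\lambda=1/(6\delta^2)$.
Take $g\sim\mathcal N(0,I_m)$ and standard exponential variables
$\eta_1,\dots,\eta_p$, all independent of each other and of $X$. Set
$H=\lambda\sum_l\eta_la_la_l^\top$. By \eqref{eq:cf},
$|\varphi(s)|^2\le\Expc e^{-\eta_ls^2/12}$ for all real $s$. Therefore
\[
\Expc e^{-\|Z\|^2/(2\delta^2)}
=\Expc e^{\mathrm i\ip{g}{Z}/\delta}
=\Expc\prod_l\big|\varphi(\ip{g}{a_l}/\delta)\big|^2
\le\Expc e^{-g^\top Hg/2}
=\Expc\det(I+H)^{-1/2}.
\]

\smallskip\noindent
\textbf{Step III.} Let $q_1,\dots,q_m$ be orthonormal eigenvectors of $H$. For
each $k$, the weights $\ip{q_k}{a_l}^2$ have sum at most one. Since
$t\mapsto\log(1+t)$ is concave and vanishes at zero,
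\[
\log\det(I+H)
=\sum_k\log\Big(1+\sum_l\ip{q_k}{a_l}^2\lambda\eta_l\Big)
\ge\sum_{k,l}\ip{q_k}{a_l}^2\log(1+\lambda\eta_l)
\ge\sum_l\|a_l\|^2\log(\lambda\eta_l).
\]
We now use independence, Jensen's inequality with $\|a_l\|^2\le1$, and
$\Expc\eta_l^{-1/2}=\sqrt\pi$ to get
\[
\Expc\det(I+H)^{-1/2}
\le\prod_l\Big(\Expc(\lambda\eta_l)^{-1/2}\Big)^{\|a_l\|^2}
=(6\pi\delta^2)^{r/2}.
\]
Finally, by Markov's inequality,
\[
\Prob(\|Z\|^2\le r\delta^2)
\le e^{r/2}\,\Expc e^{-\|Z\|^2/(2\delta^2)}
\le(6\pi e\,\delta^2)^{r/2}\le(8\delta)^r.\qedhere
\]
\end{proof}

\begin{remark}
For i.i.d.\ log-concave entries, Lemma~\ref{lem:oracle} also gives the warm-up
result of \citet[Theorem~3]{zhang2023optimal}. Let $m=p=1$, $h\le n/4$ and
$\snr\ge Cn^6\log n$. Then $B=\pm1$ and $S=\ip{Y}{XB}\,\St$. The factor
$\ip{Y}{XB}$ is the quadratic form in $(\xi_k)_{k\le n}$ with matrix
$\Pit\otimes vu^\top$, where $u=(B,\sigma)$ and $v=(B,0)$. By \eqref{eq:hw}, it is
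at least $n-h-O(\sqrt{n\log n})$ with probability at least $1-2n^{-3}$. For large
$n$ this bound is positive, so $\Prob(\widehat\Pi=\Pit)\ge1-3/n$.
\end{remark}

\section{Useful Facts}\label{app:facts}

\begin{fact}[Hanson--Wright; Theorem 6.2.1 in \citet{vershynin2018}]
Let $\zeta$ have independent centered coordinates with unit variance and
$\Expc\exp(\zeta_l^2/K^2)\le2$. For every fixed nonzero square matrix $M$ and
every $t\ge0$,
\[
\Prob\big(|\zeta^\top M\zeta-\tr M|>t\big)
\le2\exp\Big[-c_*\min\Big(\frac{t^2}{K^4\fn{M}^2},\frac{t}{K^2\on{M}}\Big)\Big],
\]
where $c_*>0$ is an absolute constant.
\end{fact}

We may take $K\ge2$, so that standard Gaussian coordinates are allowed. For a
suitable $C_0=C_0(K)$ it follows that, with probability at least $1-2n^{-3}$,
\begin{equation}\label{eq:hw}
|\zeta^\top M\zeta-\tr M|\le C_0\big(\fn{M}\sqrt{\log n}+\on{M}\log n\big).
\end{equation}
If $\srank(G)\ge r$, then $M=G^\top G$ satisfies $\fn{M}\le\fn{G}^2/\sqrt r$ and
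$\on{M}\le\fn{G}^2/r$. Hence, with the same probability,
\begin{equation}\label{eq:norm}
\Big|\frac{\|G\zeta\|^2}{\fn{G}^2}-1\Big|
\le C_0\Big(\sqrt{\frac{\log n}{r}}+\frac{\log n}{r}\Big)\le2C_0\,n^{1/r}.
\end{equation}

\begin{fact}[Lemma 5.5 in \citet{lovasz2007}]\label{fact:density}
A log-concave probability density on $\RR$ with mean zero and variance one is
bounded by $1$.
\end{fact}

\begin{fact}\label{fact:sine}
For every real $\theta$, $|\sin\theta|\le|\theta|/\sqrt{1+\theta^2/3}$.
\end{fact}

For $0<|\theta|<\pi$, this follows from the expansion
$1/\sin^2\theta=\theta^{-2}+\frac13+\frac{\theta^2}{15}+\cdots$, whose
coefficients are positive. For $|\theta|\ge\pi$, the right side exceeds one.

\end{document}
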